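# How Much Split Gain Can a Round Cluster Have?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hulth and Grenholm proved that a cluster of almost maximal *roundness* has almost minimal *split gain*. They gave no rate, and left open the calculation of the largest gain at a given roundness. Here the problem is treated for distributions of finite variance, with the prototype at the mean and no mass on the prototype. For their measure of roundness and dimension $d\ge3$, a one-variable formula gives the largest excess gain within a factor $1+O(1/d)$, uniformly over all positive levels of roundness. Near maximal roundness the leading term is found, with its constant, for every $d\ge2$. The sharp order near the maximum is also found when the exponent $2-d$ in their definition is replaced by any $p$ with $-d<p<2$.

## 1 Introduction

This paper is about the test that the Distributed Clustering Algorithm (Hulth and Grenholm, 1998) uses to decide whether a prototype should be divided. The benefit of a division is measured by the *split gain*. The algorithm does not calculate this gain. It looks at a cheaper statistic, the *roundness*, and leaves a cluster alone if it is round enough.

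How much gain can be overlooked in this way? Theorem 1 of Hulth and Grenholm says that the largest possible gain tends to its minimum as the roundness tends to that of a ball. The theorem is qualitative, and the authors remark that the actual values seem hard to calculate. It does not tell us what to expect from, say, a cluster in 38 dimensions that has 95% of the maximal roundness.

Three quantitative answers are given below. The first holds at every level of roundness when $d\ge3$, and becomes exact as the dimension grows. The second is asymptotically exact in each fixed dimension $d\ge2$ as the roundness approaches its maximum. The third shows what happens with other exponents, including the exponent 1 that Hulth and Grenholm suggest for numerical reasons.

Section 2 presents the results. The theorems and their proofs are in appendices A–D.

## 2 The Bounds

### 2.1 Defining the largest gain

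Let $d\ge2$. A *cluster* is a probability distribution $\mu$ on $\mathbb R^d$ with finite second moment, mean zero and $\mu(\{0\})=0$. With $x,y$ independent samples from $\mu$, its split gain and its roundness with exponent $p\in(-d,2)$ are
$$G(\mu)=\sup_{|\xi|=1}E\frac{|\xi\cdot x|}{|x|},\qquad R_p(\mu)=\frac{(E|x-y|^p)^{1/p}}{(E|x-y|^2)^{1/2}}.$$
For $p=0$ the numerator is $\exp E\log|x-y|$. Let $R_p^*$ be the maximum of $R_p$, and for $0<\rho<1$ put
$$T_p(\rho)=\sup\{G(\mu):R_p(\mu)\ge\rho R_p^*\}.$$
The original exponent is $p=2-d$. For it we write $T(\rho)$, which is the number $T_s$ of Hulth and Grenholm at $s=\rho R^*_{2-d}$.

Let $f(x)=|x_1|/|x|$, and let $\omega$ be the uniform probability on the unit sphere $\mathbb S$. The minimal gain is
$$g=\int f\,d\omega=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$
We call $T_p-g$ the largest *excess gain*. Throughout,
$$q=d+p,\qquad \delta=1-\rho,\qquad L=\log(1/\delta).$$

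### 2.2 All levels of roundness

For $d\ge3$ define
$$S(\rho)=\min_{c\in\mathbb R}\Big\{c+\rho^{-2d/(d+2)}\,\|(f-c)_+\|_{L^{(d+2)/2}(\omega)}\Big\}.\tag{1}$$
The norm is a one-dimensional integral, since under $\omega$ the function $f$ has the density
$$w(u)=(d-1)\,g\,(1-u^2)^{(d-3)/2},\qquad 0<u<1.$$
Theorem 1 states that, for every $\rho\in(0,1)$,
$$1\le\frac{T(\rho)-g}{S(\rho)-g}\le1+\frac{d-1}{(d-2)^2(1-dg^2)}\le1+\frac{4(d-1)}{(d-2)^2}.\tag{2}$$
Theorem 2 adds two simpler estimates for $d\ge3$, with constants independent of both $d$ and $\rho$:
$$T(\rho)=\sqrt{1-\rho^2}+O(d^{-1/2}),\qquad T(\rho)-g\le C\sqrt{1-\rho}.\tag{3}$$

### 2.3 Almost round clusters

Let $(a)_j=a(a+1)\cdots(a+j-1)$. The component of $f$ in the spherical harmonics of degree $2j$ has squared $L^2(\omega)$ norm
$$a_j=g^2\left(\frac{(-1/2)_j}{((d+1)/2)_j}\right)^2\left[\binom{2j+d-1}{d-1}-\binom{2j+d-3}{d-1}\right].$$
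This is the classical expansion behind the cosine transform (Groemer, 1996).

Theorem 3 states that if $p<0$ and $q<3$, then as $\delta\to0$
$$T_p(\rho)-g\sim C_{d,p}\sqrt\delta,\qquad C_{d,p}^2=\frac{2|p|(2-p)}{4-p}\sum_{j\ge1}\left(\frac{(d/2)_j}{(|p|/2)_j}\right)^2a_j.\tag{4}$$
The terms are of order $j^{q-4}$, so the series converges. Formula (4) includes the original exponent for all $d\ge3$. For $d=2$ the original exponent is $p=0$, and Theorem 3 gives
$$T(\rho)-\frac2\pi\sim\sqrt{\frac{\delta L}{8}}.\tag{5}$$

### 2.4 Other exponents

Theorem 4 gives the order of $T_p(\rho)-g$ as $\delta\to0$. The upper and lower bounds agree up to constants depending on $d$ and $p$.

| Case | Order of $T_p-g$ |
|---|---|
| $p<0$ and $q<3$ | $\delta^{1/2}$ |
| $d=2$, $p=0$ | $(\delta L)^{1/2}$ |
| $d=2$, $0<p<2$ | $\delta^{2/(4+p)}$ |
| $d=3$, $q=3$ | $\delta^{1/2}L$ |
| $d\ge4$, $q=3$ | $(\delta L)^{1/2}$ |
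| $d\ge3$, $3<q<4$ | $\delta^{2/(q+1)}$ |
| $d\ge3$, $q=4$ | $(\delta L)^{1/2}$ |
| $d\ge3$, $q>4$ | $\delta^{2/q}$ |

Table 1: The sharp rates for all $d\ge2$ and $-d<p<2$, where $q=d+p$.

## 3 Examples

### 3.1 Clusters that hide their gain

The lower bound in (2) comes from uniform distributions on the bodies $\{x:|x|^2\le f(x)-c\}$. For very negative $c$ such a body is a ball with a shallow groove along the equator. As $c$ increases towards 1, it turns into two narrow lobes. The first upper bound in (2) is below 1.23 for $d=16$ and below 1.09 for $d=38$. In these dimensions no cluster hides much more excess gain than these bodies do.

### 3.2 The exponent 1

For $p=1$ the order is $\delta^{2/5}$ when $d=2$, $(\delta L)^{1/2}$ when $d=3$, and $\delta^{2/(d+1)}$ when $d\ge4$. The qualitative theorem therefore survives this change of exponent, but the rate is worse. In dimension 16 the square root is replaced by $\delta^{2/17}$.

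## 4 Comparison with Other Results

The closest earlier result is Theorem 1 of Hulth and Grenholm (1998). I know of no later estimate of $T_p$. The following work is related, and some of it is used in the proofs.

**Maximal roundness.** The maximizers of $R_p$ are known from Caffarelli and Vázquez (2011), Carrillo and Shu (2023) and Frank and Matzke (2023). Their description is an input here and is recalled in appendix A.

**Transport inequalities.** Chafaï, Hardy and Maïda (2018) bound the squared $W_1$ distance to equilibrium by the Coulomb energy deficit. Since $f$ is discontinuous at the origin, it must be cut off before their bound applies. This gives $T-g=O(\delta^{d/(2d+2)})$, which is weaker than (4) and (5). Shu and Wang (2021) prove $W_\infty$ stability estimates for Riesz energies on the torus.

**Stability of rearrangement.** Burchard and Chambers (2015) and Fusco and Pratelli (2020) prove square-root stability of the ball among sets of given volume. The clusters here have no density bound and may be singular.

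**Angular statistics.** Rider (2004) found a logarithm in the variance of angular statistics of Ginibre eigenvalues. The logarithm in (5) is a deterministic counterpart of his.

**Methods.** The factorization of Riesz potentials into Abel integrals, used in Lemma 2, can be found in Rubin (1983, 1994). Replacing a test function by a smooth majorant is the Beurling–Selberg idea from discrepancy theory (Vaaler, 1985).

## 5 Discussion

Two features of $f$ explain Table 1: its jump at the origin and its crease along $x_1=0$. The jump decides the rate in the plane when $p\ge0$. The crease decides it when $d\ge3$ and $q\ge3$. For $d=3$ and $p=0$ both are critical, which produces the larger logarithmic factor. The rate improves abruptly at $q=4$, where the roundest cluster changes from a solid ball to a sphere.

Some questions remain. No exact formula for $T(\rho)$ at fixed $d$ and $\rho$ is obtained, and (2) is coarse in low dimensions (the factor is 9 for $d=3$). Leading constants are determined only for the first two rows of Table 1.

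## A Roundness as an Energy

By rotation invariance, $G(\mu)$ may be replaced by $\int f\,d\mu$ in the definition of $T_p$. Both gain and roundness are unchanged by dilations. We write $x=r\theta$ with $\theta\in\mathbb S$.

Put $k(x)=-|x|^p/p$, or $k(x)=-\log|x|$ if $p=0$. Let
$$I(\mu,\nu)=\iint k(x-y)\,d\mu(x)\,d\nu(y),\qquad I(\nu)=I(\nu,\nu).$$
Suppose that $\nu$ is a finite signed measure with finite second moment and absolutely convergent energy, and that its total mass is zero if $p\ge0$. With $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu$, the classical Fourier representation is
$$I(\nu)=\frac{\gamma}{(2\pi)^d}\int|\hat\nu|^2|\xi|^{-q}d\xi,\qquad\gamma=\frac{\pi^{d/2}2^{q-1}\Gamma(q/2)}{\Gamma(1-p/2)}.\tag{6}$$
The dual norm is given by $N(h)^2=\gamma^{-1}(2\pi)^{-d}\int|\hat h|^2|\xi|^q\,d\xi$. It satisfies $N(h(\lambda\,\cdot))^2=\lambda^pN(h)^2$, and for $p=2-d$ we have $N(h)^2=|\mathbb S|^{-1}\int|\nabla h|^2$.

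By Parseval and Cauchy–Schwarz,
$$\Big|\int h\,d\nu\Big|\le N(h)\,I(\nu)^{1/2}\tag{7}$$
for $h\in C_c^\infty$. If $\nu(\{0\})=0$, mollification and dominated convergence extend Parseval's identity and (7) to all bounded, compactly supported $h$ that are continuous off the origin and have $N(h)<\infty$.

Let $\mu_*$ be the probability with density proportional to $(1-|x|^2)^{1-q/2}$ on the unit ball if $q<4$, and let $\mu_*=\omega$ if $q\ge4$. We use the Euler–Lagrange relation that Frank and Matzke (2023) verify in proving their Theorems 1 and 2, taken with $\alpha=2$ and rescaled:
$$k*\mu_*=c_0-c_1|x|^2+\zeta,\qquad\zeta\ge0,\qquad\zeta=0\text{ on }\operatorname{supp}\mu_*.$$
Here $c_0,c_1$ are constants and $\zeta$ is continuous. If a cluster $\mu$ has finite energy and the same second moment as $\mu_*$, it follows that
$$I(\mu)-I(\mu_*)=I(\mu-\mu_*)+2\int\zeta\,d\mu.\tag{8}$$
In particular $\mu_*$ maximizes $R_p$.

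Put $\kappa=\iint|x-y|^p\,d\mu_*\,d\mu_*$. For such $\mu$, the condition $R_p(\mu)\ge\rho R_p^*$ says exactly that (8) is at most
$$\varepsilon=\kappa\,\frac{1-\rho^p}{p},$$
which is read as $-\log\rho$ for $p=0$. Note that $\varepsilon\sim\kappa\delta$.

**Lemma 1** *(i) Let $h\ge f$ be bounded and continuous off the origin, with $h-1$ compactly supported. Then*
$$T_p(\rho)-g\le\int(h-f)\,d\mu_*+N(h-1)\sqrt\varepsilon.$$
*(ii) Let $\nu=b\mu_*$, where $b$ is even, $|b|\le1$, and $b$ has mean zero on each sphere about the origin. If $I(\nu)\le\varepsilon$, then $T_p(\rho)-g\ge\int f\,d\nu$.*

**Proof** For (i), dilate an admissible $\mu$ to have the second moment of $\mu_*$. Then
$$\int f\,d\mu\le\int h\,d\mu_*+\int(h-1)\,d(\mu-\mu_*),$$
and (7) and (8) apply. For (ii), $\mu_*+\nu$ is a cluster with the second moment of $\mu_*$, and for it (8) equals $I(\nu)$. □

We also fix a smooth radial function $\chi\ge0$, supported in $1/2\le|x|\le2$, with $\sum_{j\in\mathbb Z}\chi(2^jx)=1$ for $x\ne0$. It equals 1 on $\mathbb S$.

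## B Maximum Split Gain

In this appendix $d\ge3$, $p=2-d$ and $n=(d+2)/2$. Integrals without a stated measure are over $\omega$. The cluster $\mu_*$ is uniform on the unit ball. It has second moment $d/(d+2)$ and energy $I_*=2d/(d^2-4)$.

**Theorem 1** *For every $d\ge3$ and $0<\rho<1$, the inequalities (2) hold.*

**Proof 1** *The minimum in (1).* For $c<1$ let $F=(f-c)_+$ and $m=F^{n-1}/\int F^{n-1}$. The number $\int m^{1+2/d}$ is continuous in $c$. It tends to 1 as $c\to-\infty$. It tends to $\infty$ as $c\to1$, since the measure of the support of $m$ tends to zero. Fix $c$ so that it equals $\rho^{-2}$.

Then $A=\rho^{-d/n}$ is the norm of $m$ in the space dual to $L^n$. Hölder's inequality gives $\int fm\le c'+A\|(f-c')_+\|_n$ for all $c'$, with equality at $c'=c$. Hence
$$S=\int fm,\qquad A\|F\|_n=\frac{\int F^n}{\int F^{n-1}}.\tag{9}$$

*The lower bound.* Let $\mu$ be uniform on $\{r\theta:r^d\le m(\theta)\}$. This set is symmetric and has the volume of the unit ball. Among sets of given volume the ball has the largest Newtonian energy, by the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7). So $I(\mu)\le I_*$. Moreover,
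$$E|x|^2=\frac d{d+2}\int m^{1+2/d}=\frac d{d+2}\,\rho^{-2}.$$
Thus $R_p(\mu)\ge\rho R_p^*$. The direction of a sample has distribution $m\omega$, so $T\ge S$.

*The upper bound.* Define
$$v(r\theta)=\begin{cases}\frac d2F(\theta)-\frac{d-2}2r^2,&r^2\le F(\theta),\\[2pt] F(\theta)^{d/2}r^{2-d},&r^2>F(\theta).\end{cases}$$
This function is bounded, and locally Lipschitz off the origin. It satisfies
$$F\le\tfrac2d\,v+\tfrac{d-2}d\,r^2.\tag{10}$$
Indeed, (10) is an identity in the first region and the weighted arithmetic–geometric mean inequality in the second.

Integrate $|\nabla v|^2r^{d-1}$ along a ray. The radial derivative contributes $\frac{(d-2)^2}{d+2}F^n$ in the first region and $(d-2)F^n$ in the second. The angular derivative contributes $\frac{d^2}{4(d-2)}F^{n-2}|\nabla_{\mathbb S}F|^2$ in each region. Since $|\nabla_{\mathbb S}f|^2=1-f^2$ almost everywhere,
$$N(v)^2=\frac{2d(d-2)}{d+2}\,Q,\qquad Q=\int F^n+\frac{n(n-1)}{(d-2)^2}\int F^{n-2}(1-f^2).$$
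As $v=O(r^{2-d})$, cutting $v$ off at a large radius changes it arbitrarily little in the norm $N$. So (7) holds for $v$.

Now take any cluster with $R_p(\mu)\ge\rho R_p^*$. Dilate it so that $E|x|^2=\lambda d/(d+2)$, where $\lambda=(Q\rho^{2-d})^{1/n}$. Then $I(\mu)\le I_*(\rho^2\lambda)^{-(d-2)/2}$, and (10) and (7) give
$$\int F\,d\mu\le\frac4{d+2}\sqrt Q\,(\rho^2\lambda)^{-(d-2)/4}+\frac{d-2}{d+2}\lambda=\lambda.$$
Therefore $T\le c+\lambda\le c+AQ^{1/n}$.

Regard $m$ as a function of $u=f\in[0,1]$. The inequality $(1+t)^{1/n}\le1+t/n$ and (9) give
$$T-S\le\frac{n-1}{(d-2)^2}\,\frac{\int F^{n-2}(1-f^2)}{\int F^{n-1}}=\frac1{(d-2)^2}\int_0^1m'(u)(1-u^2)w(u)\,du.$$
Put $\tilde m=m-m(0)$. Since $((1-u^2)w)'=-(d-1)uw$, integration by parts yields
$$T-S\le\frac{d-1}{(d-2)^2}X,\qquad X=\int_0^1u\,\tilde m\,w\,du\in(0,1].\tag{11}$$

*Comparing the bounds.* The function $\tilde m$ is convex and vanishes at 0, so $\tilde m(u)/u$ is nondecreasing. Apply Chebyshev's association inequality to this function and to $u$, under the probability $uw\,du/g$. As $\int_0^1u^2w\,du=1/d$, the result is $\int_0^1\tilde mw\,du\le dgX$. Consequently
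$$S-g=X-g\int_0^1\tilde mw\,du\ge(1-dg^2)X.$$

Finally, $dg^2$ equals $3/4$ for $d=3$ and $64/(9\pi^2)<3/4$ for $d=4$. Replacing $d$ by $d+2$ multiplies it by $d(d+2)/(d+1)^2<1$. Hence $1-dg^2\ge1/4$, and (2) follows from (11). □

**Theorem 2** *For every $d\ge3$ and $0<\rho<1$,*
$$-\frac2{\sqrt{d+2}}\le T(\rho)-\sqrt{1-\rho^2}\le\sqrt{\frac3{d+2}}+\frac{d-1}{(d-2)^2}.$$
*Moreover, $T(\rho)-g\le C\sqrt{1-\rho}$ with an absolute constant $C$.*

**Proof 2** Let $0<\beta<1$ and $H=(1-\beta f^2)^{-1}$. Then $\sqrt H$ is the radial function of the ellipsoid with semi-axes $a=(1-\beta)^{-1/2},1,\dots,1$. So $\int H^n\le a^2\int H^{d/2}=a^3$. By Jensen and Hölder,
$$(1-\beta S^2)^{-1}\le\int Hm\le\rho^{-2}(1-\beta)^{-3/(d+2)}.$$
Using $(1-\beta)^t\ge1-t\beta/(1-\beta)$ for $t\ge0$, we obtain
$$S^2\le\frac{1-\rho^2}\beta+\frac3{(d+2)(1-\beta)}.$$
Minimizing over $\beta$ gives $S\le\sqrt{1-\rho^2}+\sqrt{3/(d+2)}$. With (11), this proves the upper bound.

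For the lower bound, take the law of $z\pm be_1$. Here $z$ has law $\mu_*$, the sign is fair and independent of $z$, and $b^2=\frac d{d+2}(\rho^{-2}-1)$. By convexity its energy is at most $I_*$, so it is admissible. The function $\phi(t)=|t|/\sqrt{1+t^2}$ is 1-Lipschitz, and $f(x)\ge\phi(x_1)$ on the support. Hence
$$T\ge\phi(b)-E|z_1|\ge\sqrt{\tfrac d{d+2}}\sqrt{1-\rho^2}-\tfrac1{\sqrt{d+2}}\ge\sqrt{1-\rho^2}-\tfrac2{\sqrt{d+2}}.$$

For the last statement we may assume $\rho\ge1/2$. Since $f$ is 1-Lipschitz on $\mathbb S$, concentration on the sphere gives $\int e^{t(f-g)}\le e^{t^2/(2(d-2))}$ (Ledoux, 2001, chapter 2). Take $c=g-\delta^{-1/2}$ in (1). Then $(f-c)_+\le\delta^{-1/2}e^{\sqrt\delta(f-g)}$. As $n/(2(d-2))\le5/4$,
$$S-g\le\delta^{-1/2}\big(\rho^{-2}e^{5\delta/4}-1\big)\le C\sqrt\delta.$$
By (2), $T-g\le9(S-g)$. □

## C The Leading Constant

**Lemma 2** *Let $p<0$, and let $Y$ be a real spherical harmonic of degree $\ell\ge2$ with $\int Y^2d\omega=1$. Let $d\nu=u(r)Y(\theta)\,dr\,d\omega$, where $u(r)/r^{d-1}$ is bounded and vanishes for $r>r_0$. Then*
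$$\Big(\int u\,dr\Big)^2\le r_0^{|p|}\Lambda_\ell\,I(\nu),\qquad\Lambda_\ell=\frac{4\,\Gamma(1-p/2)}{|p|\,\Gamma(d/2)\Gamma(q/2)}\left(\frac{\Gamma((\ell+d)/2)}{\Gamma((\ell-p)/2)}\right)^2.$$
*For $r_0=1$ the constant is best possible, even among $u\in C_c^\infty(0,1)$.*

**Proof** Put $\sigma=q/2$ and $\lambda=\ell+d/2-1$. The Bochner–Hecke formula and Sonine's integral are
$$\hat\nu(s\theta)=(-i)^\ell\,\Gamma(d/2)\,Y(\theta)\int u(r)\Big(\frac2{sr}\Big)^{d/2-1}J_\lambda(sr)\,dr,$$
$$J_\lambda(sr)=\frac{s^\sigma r^{-\lambda}}{2^{\sigma-1}\Gamma(\sigma)}\int_0^rJ_{\lambda-\sigma}(st)\,t^{\lambda-\sigma+1}(r^2-t^2)^{\sigma-1}dt.$$
Define
$$\mathcal Au(t)=\int_t^\infty u(r)(t/r)^{\ell-p}(1-t^2/r^2)^{\sigma-1}dr.$$
This function is $O(t^{|p|})$ and vanishes for $t>r_0$. Combining the two formulas gives
$$\hat\nu(s\theta)=(-i)^\ell Y(\theta)\frac{2^{d/2-\sigma}\Gamma(d/2)}{\Gamma(\sigma)}\,s^{1-d/2+\sigma}\int_0^\infty J_{\lambda-\sigma}(st)\,t^{p/2-1}\mathcal Au(t)\,t\,dt.$$
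By (6) and Plancherel's theorem for the Hankel transform,
$$I(\nu)=\frac{\Gamma(d/2)}{\Gamma(\sigma)\Gamma(1-p/2)}\int_0^{r_0}(\mathcal Au)^2\,t^{p-1}dt.$$
On the other hand, Fubini's theorem gives
$$\int_0^{r_0}\mathcal Au\,\frac{dt}t=\frac{\Gamma((\ell-p)/2)\,\Gamma(\sigma)}{2\,\Gamma((\ell+d)/2)}\int u\,dr.$$
The claimed inequality is now Cauchy–Schwarz for $\mathcal Au$ and $t^{-p}$ in $L^2((0,r_0),t^{p-1}dt)$.

For sharpness it is enough that $\mathcal A(C_c^\infty(0,1))$ is dense in this space when $r_0=1$. If $\phi$ is orthogonal to it, then $\phi(t)t^{\ell-1}$ is integrable and
$$\int_0^r\phi(t)\,t^{\ell-1}(r^2-t^2)^{\sigma-1}dt=0$$
for almost every $r<1$. The Abel transform is injective, so $\phi=0$. □

**Theorem 3** *If $d\ge2$ and $-d<p<\min(0,3-d)$, then (4) holds. If $d=2$ and $p=0$, then (5) holds.*

**Proof 3** *Preliminaries for (4).* Lemma 9 of Frank and Matzke (2023) gives, with $z=|x|^2$,
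$$\int|x-y|^pd\mu_*(y)=\begin{cases}\dfrac{\Gamma(q/2)\Gamma(2-p/2)}{\Gamma(d/2)}\Big(1+\dfrac{pz}d\Big),&z<1,\\[6pt] z^{p/2}\,{}_2F_1\big(-\tfrac p2,1-\tfrac q2;2-\tfrac p2;\tfrac1z\big),&z>1.\end{cases}$$
For $z>1$ the second derivative in $z$ is a positive multiple of $z^{p/2-2}(1-1/z)^{q/2-1}$. So $\zeta$ is strictly convex in $z\ge1$. It is nonnegative and vanishes at $z=1$, hence it is positive and increasing for $z>1$.

Since $\int|x|^2d\mu_*=d/(4-p)$, the first line gives
$$\kappa=\frac{4\,\Gamma(q/2)\Gamma(2-p/2)}{(4-p)\,\Gamma(d/2)}.$$
Put $B=\sum_{j\ge1}a_j\Lambda_{2j}$. Substitution shows that $\kappa B=C_{d,p}^2$, so we must prove $T_p-g\sim\sqrt{B\varepsilon}$. Write $f-g=\sum_{j\ge1}\sqrt{a_j}\,Y_j$ on $\mathbb S$, where $Y_j$ is a normalized harmonic of degree $2j$.

*The lower bound in (4).* Fix $K$ and $\eta>0$, and let $B_K$ be the $K$th partial sum of $B$. For $j\le K$, Lemma 2 provides measures $d\nu_j=u_jY_j\,dr\,d\omega$ with $u_j\in C_c^\infty(0,1)$ and
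$$\int u_j\,dr=\sqrt{a_j}\,\Lambda_{2j},\qquad I(\nu_j)\le(1+\eta)a_j\Lambda_{2j}.$$
They are orthogonal for $I$. Thus $\nu=t\sum_{j\le K}\nu_j$ has $\int f\,d\nu=tB_K$ and $I(\nu)\le t^2(1+\eta)B_K$.

Choose $t>0$ so that the last bound equals $\varepsilon$. For small $\varepsilon$, Lemma 1(ii) applies and gives $T_p-g\ge\sqrt{B_K\varepsilon/(1+\eta)}$. Both $K$ and $\eta$ were arbitrary.

*The upper bound in (4).* Let $F=(f-g)\sum_{j\ge-1}\chi(2^jx)$, which equals $f-g$ for $0<|x|\le2$. The function $\chi\cdot(f-g)$ lies in $H^{q/2}$, since $|x_1|$ is locally in $H^s$ for $s<3/2$. As $p<0$, scaling and summation show that $N(F)<\infty$.

Take clusters $\mu_i$ with the second moment of $\mu_*$, for which (8) is at most $\varepsilon_i\to0$. For each $r>1$, the positivity of $\zeta$ gives $\mu_i(|x|\ge r)=O(\varepsilon_i)$. In particular,
$$\int f\,d\mu_i-g=\int F\,d(\mu_i-\mu_*)+O(\varepsilon_i).$$
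Every subsequence of $(\mu_i-\mu_*)/\sqrt{\varepsilon_i}$ has a further subsequence that converges weakly in the Hilbert space defined by (6). Its limit $\nu$ is a distribution with $I(\nu)\le1$. By the same tail estimate, $\nu$ is supported in the closed unit ball. It remains to show that $\langle F,\nu\rangle\le\sqrt B$.

Mollify $\nu$ at a scale $\eta<1$. The result $\nu^\eta$ is smooth, is supported in $|x|\le1+\eta$, and has energy at most 1. Its components $d\nu_j=u_jY_j\,dr\,d\omega$ are orthogonal projections for $I$, so $\sum_jI(\nu_j)\le1$. Lemma 2 and Cauchy–Schwarz give
$$\int F\,d\nu^\eta=\sum_j\sqrt{a_j}\int u_j\,dr\le(1+\eta)^{|p|/2}\sqrt B.$$
Letting $\eta\to0$ proves (4).

*Proof of (5).* Put $\eta=\varepsilon^{1/4}$. Let $\phi(r)$ be continuous, equal to 1 on $[\eta,1]$, zero outside $[\eta/2,2]$, and linear on the two remaining intervals. For $h=1+\phi\cdot(f-1)$ we have
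$$h\ge f,\qquad\int(h-f)\,d\mu_*\le\eta^2,\qquad N(h-1)^2=\tfrac12\log(1/\eta)+O(1).$$
Lemma 1(i) gives the upper bound.

For the lower bound let $\vartheta$ be the polar angle. Let $P$ be a nonconstant Fourier partial sum of $|\cos\vartheta|$, and put $D=\int(P')^2d\omega$. Define
$$V=\frac{t\,P'(\vartheta)}{2\pi r}\,\mathbf 1_{\{\eta<r<1\}}\,e_\vartheta,\qquad\nu=-\operatorname{div}V.$$
The field $V$ is tangential, so $\nu$ has density $-tP''/(2\pi r^2)$ on the annulus and no boundary part. By (6) and integration by parts,
$$I(\nu)\le2\pi\int|V|^2dx=t^2D\log(1/\eta),\qquad\int f\,d\nu=tD\log(1/\eta).$$

Choose $t>0$ with $t^2D\log(1/\eta)=\varepsilon$. The density is then $O(t/\eta^2)=O(L^{-1/2})$, so Lemma 1(ii) applies for small $\delta$. It gives
$$T-g\ge\sqrt{\tfrac14D\,\varepsilon\log(1/\varepsilon)}.$$
Finally, $D\to1/2$ as the degree of $P$ grows. □

## D The Rate for Every Exponent

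Implied constants now depend only on $d$ and $p$. Fix an integer $M>q$. The following almost-orthogonality estimate is standard.

**Lemma 3** *Let $\|\cdot\|_s$ be the homogeneous Sobolev norms on $\mathbb R^d$, or the Sobolev norms on $\mathbb S$. Let $s_0<s<s_1$, and let $t$ run through a finite geometric progression of ratio 2. If $\|u_t\|_{s_i}\le\alpha_tt^{s-s_i}$ for $i=0,1$, then $\|\sum u_t\|_s^2\le C\sum\alpha_t^2$, where $C=C(s_0,s,s_1)$.*

**Proof** For a small $e>0$, interpolation gives $\|u_t\|_{s\pm e}\le\alpha_tt^{\mp e}$. For $t\le t'$ it follows that
$$|\langle u_t,u_{t'}\rangle_s|\le\|u_t\|_{s-e}\|u_{t'}\|_{s+e}\le\alpha_t\alpha_{t'}(t/t')^e.$$
Now sum over $t$ and $t'$. □

**Theorem 4** *For every $d\ge2$ and $-d<p<2$, and all sufficiently small $\delta$, the number $T_p(\rho)-g$ lies between two positive multiples of the entry in Table 1.*

**Proof 4** The first two rows follow from Theorem 3. We treat the others, beginning with the upper bounds.

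*Smooth majorants.* Choose a smooth function $\Phi$ on $[0,\infty)$ that is constant near 0, with $\Phi(t)\ge t$ everywhere and $\Phi(t)=t$ for $t\ge1$. Put $\Phi_\eta(y)=\eta\Phi(|y|/\eta)$. Then
$$0\le\Phi_\eta(y)-|y|\lesssim\eta\,\mathbf 1_{\{|y|\le\eta\}}.$$
For $i=1,2$ define $v_{i,\eta}=\chi\cdot(\Phi_\eta(y_i)-1)$, where
$$y_1(x)=x_1/|x|\in\mathbb R,\qquad y_2(x)=(x_1/|x|,\ |x|-1)\in\mathbb R^2.$$

For $t\le1$, the difference $v_{i,t}-v_{i,2t}$ is supported in a set of volume $O(t^i)$, and its derivatives of order $j$ are $O(t^{1-j})$. Write $v_{i,\eta}$ as the sum of these differences over $t=\eta,2\eta,\ldots\le1$, plus a remainder of bounded norm. Lemma 3 with $s_0=0$ and $s_1=M$ gives, for $\eta\le1$,
$$N(v_{i,\eta})^2\lesssim\Sigma_{q-2-i}(\eta),\qquad\Sigma_a(\eta)=1+\int_\eta^1t^{-a-1}dt.\tag{12}$$

*Upper bounds for $q\ge4$.* The function $h=1+v_{2,\eta}$ satisfies $h\ge f$ and $\int(h-f)\,d\omega\lesssim\eta^2$. By Lemma 1(i),
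$$T_p-g\lesssim\eta^2+\sqrt{\delta\,\Sigma_{q-4}(\eta)}.$$
The choice $\eta=\delta^{1/q}$ gives the last two rows.

*Upper bounds for $q<4$.* For an integer $K\ge1$ put $\eta_j=2^{5(j-K)/4}$ and
$$h=1+\sum_{j=0}^Kh_j,\qquad h_j(x)=v_{1,\eta_j}(2^jx).$$
At each point $h$ is a convex combination of numbers that are at least $f$. The cutoffs sum to 1 on $2^{-K}\le|x|\le1$. The measure $\mu_*$ is radial, with $\mu_*(|x|\le r)\lesssim r^d$. Therefore
$$\int(h-f)\,d\mu_*\lesssim2^{-Kd}+\sum_{j=0}^K2^{-jd}\eta_j^2\lesssim\begin{cases}\eta_0^2,&d\ge3,\\ 2^{-2K},&d=2.\end{cases}$$
By (12) and scaling, $N(h_j)^2\lesssim2^{jp}\Sigma_{q-3}(\eta_j)$. We apply Lemma 1(i) in three cases.

1. Let $d\ge3$, $3\le q<4$ and $p\ne0$. If $p<0$, then $N(h_j)^2\lesssim2^{jp}\Sigma_{q-3}(\eta_0)$. If $p>0$, then $d=3$ and $N(h_j)^2\lesssim2^{-jp/4}\eta_0^{-p}$. In both cases the triangle inequality gives $N(h-1)^2\lesssim\Sigma_{q-3}(\eta_0)$. Choose $\eta_0\asymp\delta^{1/(q+1)}$.

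2. Let $d=2$ and $0<p<2$. Since $p-1<p/2$, we have $\Sigma_{p-1}(\eta)\lesssim\eta^{-p/2}$. So $N(h_j)^2\lesssim2^{Kp}2^{-3p(K-j)/8}$, and $N(h-1)\lesssim2^{Kp/2}$. Choose $2^{-K}\asymp\delta^{1/(4+p)}$.

3. Let $d=3$ and $p=0$. Then $N(h_j)^2\lesssim K$. For functions with disjoint supports, the inner product belonging to $N$ has a kernel proportional to $|x-y|^{-6}$. The $h_j$ are uniformly bounded, so $h_i$ and $h_j$ have inner product $O(2^{-3|i-j|})$ when $|i-j|\ge3$. Using Cauchy–Schwarz for the other pairs, we get $N(h-1)^2\lesssim K^2$. Choose $\eta_0\asymp\delta^{1/4}$.

This proves all the upper bounds.

*Perturbations.* Choose an even smooth function $\psi$, supported in $1/4\le|u|\le1/2$, with
$$\int u^j\psi\,du=0\quad(0\le j<M),\qquad\int|u|\psi\,du=2.$$
This is possible because $u$ is not a linear combination of even powers on $[1/4,1/2]$. For $0<t\le1$ put $b_t(\theta)=\psi(\theta_1/t)/w(|\theta_1|)$. Under $\omega$, the coordinate $\theta_1$ has density $w(|u|)/2$. Hence
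$$|b_t|\lesssim1,\qquad\int b_t\,d\omega=0,\qquad\int fb_t\,d\omega=t^2,\qquad\|b_t\|_{L^2}\lesssim t^{1/2}.$$

By the moment conditions, $\psi$ is the $M$th derivative of a function supported in $[-1/2,1/2]$. Integrating by parts $M$ times in the coordinate $\theta_1$ gives $\|b_t\|_{H^{-M}(\mathbb S)}\lesssim t^{M+1/2}$.

For an even function $b$ of mean zero on $\mathbb S$, define a measure $\nu[b]$ and a number $\tau$ by
$$\begin{aligned}\nu[b]&=\chi(4x)\,b(x/|x|)\,dx,&\tau&=q/2&&\text{if }q<4,\\ \nu[b]&=b\,\omega,&\tau&=(q-1)/2&&\text{if }q\ge4.\end{aligned}$$
The density of $\nu[b]$ relative to $\mu_*$ is $O(\sup|b|)$, and $\int f\,d\nu[b]$ is a fixed positive multiple of $\int fb\,d\omega$.

We also have $\|\nu[b]\|_{H^{-q/2}(\mathbb R^d)}\lesssim\|b\|_{H^{-\tau}(\mathbb S)}$. For $q\ge4$ this is dual to the trace theorem. For $q<4$ it is dual to the boundedness of weighted radial averaging from $H^s(\mathbb R^d)$ to $H^s(\mathbb S)$. That boundedness is clear for integers $s\ge0$ and follows in general by interpolation.

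The measure $\nu=\nu[b]$ has mass zero and lies in the unit ball. Testing it against a cutoff times $e^{-i\xi\cdot x}-1$ gives $|\hat\nu(\xi)|\lesssim|\xi|\,\|\nu\|_{H^{-q/2}}$ for $|\xi|\le1$. Since $q<d+2$, formula (6) shows that $I(\nu)\lesssim\|\nu\|^2_{H^{-q/2}}$. For a finite sum $b=\sum c_tb_t$ over scales of ratio 2, Lemma 3 now yields
$$I(\nu[b])\lesssim\|\nu[b]\|_{H^{-q/2}}^2\lesssim\sum c_t^2\,t^{2\tau+1}.\tag{13}$$

*Lower bounds.* We apply Lemma 1(ii) to the following measures, where $c>0$ is a sufficiently small constant.

1. If $2\tau>3$, take $c\,\nu[b_\eta]$ with $\eta=\delta^{1/(2\tau+1)}$. By (13) its energy is $O(c^2\delta)$, and its gain is of order $\eta^2$. This settles the rows with $3<q<4$ and $q>4$.

2. If $d=2$ and $p>0$, take $c\eta^2$ times the image of $\nu[b_1]$ under $x\mapsto\eta x$. Its density is $O(c)$, its energy is $O(c^2\eta^{4+p})$, and its gain is of order $\eta^2$. Choose $\eta=\delta^{1/(4+p)}$.

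3. If $2\tau=3$, choose $K$ with $2^{5K}\asymp\delta^{-1/2}$ and put
$$\nu_0=\nu\Big[\sum_{0\le i<K}4^i\,b_{2^{-i}}\Big].$$
This measure has relative density $O(4^K)$, energy $O(K)$ and gain of order $K$. So $c\sqrt{\delta/K}\,\nu_0$ is admissible, with gain of order $\sqrt{\delta L}$. This settles $q=4$, and $q=3$ with $d\ge4$.

4. If $d=3$ and $p=0$, take $K$ and $\nu_0$ as in case 3, and let $\nu_j$ be the image of $\nu_0$ under $x\mapsto2^{-j}x$. These measures have mass zero, so $I(\nu_j)=I(\nu_0)$ and
$$I(\nu_j,\nu_{j+i})=\iint\log\frac{|x|}{|x-2^{-i}y|}\,d\nu_0(x)\,d\nu_0(y).$$
For $i\ge4$, this kernel and its derivatives up to order four are $O(2^{-i})$ on a fixed neighbourhood of $\operatorname{supp}\nu_0\times\operatorname{supp}\nu_0$. By (13) the integral is $O(2^{-i}\|\nu_0\|_{H^{-2}}^2)=O(2^{-i}K)$. For $i<4$ it is $O(K)$ by Cauchy–Schwarz.

   Hence $\sum_{0\le j<K}\nu_j$ has energy $O(K^2)$, relative density $O(2^{5K})$ and gain of order $K^2$. After multiplication by $c\sqrt\delta/K$ it is admissible, and its gain is of order $\sqrt\delta\,L$.

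Each lower bound matches the corresponding upper bound. □
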